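\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathbb B}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\risk}{\mathcal R}
\newcommand{\wrisk}{\overline{\mathcal R}}
\newcommand{\Pnom}{\widehat{\mathbb P}}
\newcommand{\Snom}{\widehat\Sigma}
\newcommand{\Pv}{\mathsf P}
\newcommand{\Dv}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

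\title[The Worst-Case Duality Gap over Independent Wasserstein Balls]{The Worst-Case Duality Gap in Mean Square Error Estimation\\ over Independent Wasserstein Balls with Normal Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the game in which a statistician estimates a signal from a noisy linear measurement, while nature selects the distributions of $\ell\ge2$ independent sources from type-2 Wasserstein balls around nondegenerate normal distributions. For two sources, the signal and the noise, Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani state that this game always has a Nash equilibrium. We give a counterexample and determine how much of the statement is true. Let $\rho_i$ be the radius of the $i$-th ball and $\sigma_i^2$ the smallest eigenvalue of the covariance matrix at its center. We find the supremum of the ratio between the minimax and maximin values over all models with these parameters. It equals one if and only if $\sum_i\rho_i/(\rho_i+\sigma_i)\le1$, which for two sources means $\rho_1\rho_2\le\sigma_1\sigma_2$, and it can be arbitrarily close to~$\ell$. For an individual model, one eigenvalue computed from the dual solution decides whether an equilibrium exists. Every two-source model with a nonzero observation matrix fails this test once the noise radius is large. Finally, the Bayesian estimator for the least favorable prior can have almost $\ell$ times the worst-case risk of the nominal Bayesian estimator, and this factor is sharp.
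\end{abstract}

\maketitle

\section{Introduction}

Suppose that a signal $x\in\R^n$ must be recovered from the measurement
\begin{equation}\label{eq:model}
y=Hx+w,
\end{equation}
where $H\in\R^{m\times n}$ is given and $w\in\R^m$ is noise. Let $\F$ be the set of measurable maps $\psi:\R^m\to\R^n$ of at most linear growth. If $(x,w)$ has distribution $\Q$, then the estimator $\psi\in\F$ incurs the risk $\risk(\psi,\Q)=\E_\Q\|x-\psi(y)\|^2$.

We are interested in situations where $\Q$ is known only approximately, but parts of $(x,w)$ are known to be independent. We thus partition the coordinates of $(x,w)$ into $\ell\ge2$ subvectors $z_1,\dots,z_\ell$, called \emph{sources}, each of which lies within $x$ or within $w$. The basic case is the \emph{two-source model} $z_1=x$, $z_2=w$, in which we also use $x$ and $w$ as indices. Further sources arise when several independent sensors contribute to~$y$.

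\begin{definition}[Ambiguity set]\label{def:ambiguity}
For $i=1,\dots,\ell$, fix a radius $\rho_i>0$ and a nominal distribution $\Pnom_i=\N(0,\Snom_i)$ with $\Snom_i\succ0$. The type-2 Wasserstein ball $\B_i$ consists of the distributions of all random vectors $z_i$ that can be coupled with some $\hat z_i\sim\Pnom_i$ so that $\E\|z_i-\hat z_i\|^2\le\rho_i^2$. The ambiguity set is
\[
\B=\{\Q_1\times\dots\times\Q_\ell:\Q_i\in\B_i\ \text{for all } i\}.
\]
We set $\sigma_i=\lambda_{\min}(\Snom_i)^{1/2}$ and call $\theta_i=\rho_i/(\rho_i+\sigma_i)\in(0,1)$ the \emph{relative radius} of source $i$.
\end{definition}

These assumptions are in force throughout. Nonzero nominal means can be removed by a translation. Writing $\wrisk(\psi)=\sup_{\Q\in\B}\risk(\psi,\Q)$ for the worst-case risk, we define the primal and dual values
\[
\Pv=\inf_{\psi\in\F}\wrisk(\psi)\qquad\text{and}\qquad \Dv=\sup_{\Q\in\B}\inf_{\psi\in\F}\risk(\psi,\Q).
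\]
Weak duality gives $\Dv\le\Pv$. A \emph{Nash equilibrium} is a saddle point of $\risk$ on $\F\times\B$, and its existence forces $\Pv=\Dv$. As in \cite{NSKM}, nature must play an element of $\B$ and cannot play a mixture of such elements.

The two-source model is due to Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani \cite{NSKM}. They compute $\Dv$ and a normal least favorable prior by convex optimization. Their central result states that, for all radii, this prior forms a Nash equilibrium with its Bayesian estimator \cite[Theorem~4.1 and Corollaries~4.2--4.3]{NSKM}.\footnote{Statement numbers refer to the arXiv version of January 2021.} The case $m=1$ of the next example contradicts this.

\begin{example}[Identical sensors]\label{ex:sensors}
Let $n=1$ and $y_j=x+w_j$ for $j=1,\dots,m$. The sources are $x,w_1,\dots,w_m$, each with nominal distribution $\N(0,\sigma^2)$ and radius $\rho>\sigma/m$. Under any $\Q\in\B$, each source has standard deviation at most $\sigma+\rho$. The estimator $\sum_jy_j/(m+1)$ has error $(x-\sum_jw_j)/(m+1)$, and a statistician who knows $\Q$ can remove its bias. Hence
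\begin{equation}\label{eq:exD}
\Dv\le\frac{(\sigma+\rho)^2}{m+1}.
\end{equation}
Now set $s=\sigma+\sigma/m$ and $a=(\rho^2-\sigma^2/m^2)^{1/2}$. Define $\Q^\pm$ by the independent sources $x\sim\N(\pm a,s^2)$ and $w_j\sim\N(\mp a,s^2)$. Both distributions lie in $\B$ because $a^2+(s-\sigma)^2=\rho^2$. The means cancel in $y$, so the Bayes risk under the equal mixture of $\Q^+$ and $\Q^-$ is $a^2+s^2/(m+1)$. No estimator can do better than this under both distributions, and therefore
\begin{equation}\label{eq:exP}
\Pv\ge\rho^2+\frac{\sigma^2}{m}=\frac{(\sigma+\rho)^2}{m+1}+\frac{(m\rho-\sigma)^2}{m(m+1)}.
\end{equation}
For instance, $m=\sigma=1$ and $\rho=3$ give a two-source model with $\Dv\le8$ and $\Pv\ge10$.
\end{example}

The discrepancy originates in the proof of \cite[Theorem~2.7]{NSKM}. There, a quadratic function of the signal mean and the noise mean is taken to be concave because both diagonal blocks of its Hessian are negative definite. This disregards the off-diagonal block, through which the two means can reinforce each other. Example~\ref{ex:sensors} uses exactly this effect. The analysis of the dual problem in \cite[Section~3]{NSKM} and the algorithm that solves it do not depend on this step.

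It is then natural to ask for which radii the equilibrium survives, and how large $\Pv/\Dv$ can be when it does not. Both questions are answered by the following function.

\begin{definition}[Gap function]\label{def:kappa}
For $0<p\le\theta<1$ let
\[
c(\theta,p)=\frac{\theta^2}{p}+\frac{(1-\theta)^2}{1-p}=1+\frac{(\theta-p)^2}{p(1-p)}.
\]
If $\sum_i\theta_i\le1$, set $\kappa=1$ and $p_i=\theta_i$. Otherwise, define $\kappa>1$ and $p_i\in(0,\theta_i)$ through
\[
c(\theta_1,p_1)=\dots=c(\theta_\ell,p_\ell)=\kappa,\qquad p_1+\dots+p_\ell=1.
\]
\end{definition}

This system has exactly one solution because $c(\theta,\cdot)$ decreases continuously and strictly from $\infty$ to $1$ on $(0,\theta]$. We always have $\kappa<\ell$. Indeed, if $\kappa>1$, then some $p_i$ is at least $1/\ell$, and $c(\theta_i,p_i)<1/p_i$. If all relative radii equal $\theta$, then
\[
\kappa=1+\frac{(\ell\theta-1)_+^2}{\ell-1},
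\]
which tends to $\ell$ as $\theta\uparrow1$. For two sources with $\theta_x+\theta_w>1$, the solution is $p_x=(1+\theta_x-\theta_w)/2$. Hence the gap function of the two-source model is
\begin{equation}\label{eq:kappa2}
\kappa=1+\frac{(\rho_x\rho_w-\sigma_x\sigma_w)_+^2}{(\rho_x\rho_w+2\rho_x\sigma_w+\sigma_x\sigma_w)(\rho_x\rho_w+2\rho_w\sigma_x+\sigma_x\sigma_w)}.
\end{equation}

In the setting of Definition~\ref{def:ambiguity}, we prove the following results.
\begin{enumerate}
\item Every model satisfies $\Pv\le\kappa\Dv$. For every $\ell$ and all prescribed values of $\rho_i$ and $\sigma_i$, the constant $\kappa$ cannot be lowered (Theorem~\ref{thm:gap}).
\item A given model has a Nash equilibrium if and only if an explicit $n\times n$ matrix, built from the dual solution, has no eigenvalue above one (Theorem~\ref{thm:test}). For two sources this has two consequences.
\begin{enumerate}
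\item If $m\ge n$ and the nominal covariance matrices are fixed, then an equilibrium exists for every $H$ if and only if $\rho_x\rho_w\le\sigma_x\sigma_w$.
\item For every $H\ne0$, all nominal covariance matrices and every $\rho_x$, there is no equilibrium once $\rho_w$ exceeds an explicit bound.
\end{enumerate}
\item The Bayesian estimator for the least favorable prior is minimax up to a factor less than $\ell$. In some models its worst-case risk is arbitrarily close to $\ell$ times that of the nominal Bayesian estimator (Theorem~\ref{thm:wiener}). For $\ell=2$, this concerns the estimator proposed in \cite{NSKM}.
\item The same threshold gives a sufficient condition for dropping the zero-mean assumption in distributionally robust linear-quadratic control (Corollary~\ref{cor:control}).
\end{enumerate}
We do not compute $\Pv$ or a minimax estimator for general models without an equilibrium.

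We next relate these results to earlier work. The model of \cite{SNKM} uses a single Wasserstein ball, so the interaction between the means of different sources does not arise. Products of Wasserstein balls are nonconvex, and convex relaxations of such sets are studied in \cite{COB,KFTSL}. In linear-quadratic control, Ta\c{s}kesen et al.\ obtain equilibria with several balls by requiring zero means \cite{TIKK23} or vanishing cross moments \cite{TIKK25}. Either requirement excludes the distributions $\Q^\pm$ of Example~\ref{ex:sensors}.

The closest work is that of Sch\"obi et al.\ \cite[Section~II-D]{SLDDT}, who observed that free means can destroy an equilibrium. They exhibit a two-period control problem with stationary noise that has no equilibrium in affine policies and normal distributions. Fiechtner and Blanchet \cite[Counterexample~23]{FB} show that affine policies can be suboptimal when one unknown noise law is shared by all periods. Both examples are particular control instances with repeated draws from one law. To our knowledge, neither a sharp threshold nor the worst-case size of the gap has been published.

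Several of our tools are classical. Lower bounds from two nearly indistinguishable alternatives are standard in minimax estimation and optimal recovery \cite{Donoho}, as is the use of diffuse priors in location problems \cite[Chapter~5]{LC}. Matrix inequalities like the one in Theorem~\ref{thm:test} are commonly used to bound the bias of a linear estimator over an intersection of ellipsoids \cite{JN}. Here such an inequality turns out to be necessary as well, for any number of sources.

Section~\ref{sec:linear} bounds the worst-case risk of linear estimators, and Section~\ref{sec:dual} solves the dual problem. Section~\ref{sec:gap} determines the worst-case gap, and Section~\ref{sec:nash} characterizes the models with an equilibrium. Section~\ref{sec:price} examines the estimator obtained from the dual problem, and Section~\ref{sec:control} treats control.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the \emph{spectral} norm of a matrix. Moreover, $\ip AB=\Tr[A^\top B]$, $\|u\|_M^2=u^\top Mu$, $t_+=\max\{t,0\}$ and $\tau_i=\Tr[\Snom_i]^{1/2}$. The mean of $z_i$ under the distribution at hand is $\mu_i$. By Minkowski's inequality, the root mean square of any subvector of $z_i$ exceeds its nominal value by at most $\rho_i$ on $\B_i$. We use this fact without further comment.

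\section{The Worst-Case Risk of Linear Estimators}\label{sec:linear}

The error of a linear estimator $\psi(y)=Ay$ can be written as
\[
x-Ay=(I-AH)x-Aw=\sum_{i=1}^\ell L_i(A)z_i,
\]
where $L_i(A)$ collects the columns of $[\,I-AH,\ -A\,]$ that belong to source $i$. For any conformable matrices $L_i$ and any $\Q\in\B$, independence yields
\begin{equation}\label{eq:split}
\E_\Q\Big\|\sum_iL_iz_i\Big\|^2=\sum_i\E_{\Q_i}\|L_i(z_i-\mu_i)\|^2+\Big\|\sum_iL_i\mu_i\Big\|^2 .
\end{equation}
We will compare this quantity with the sum of the worst-case variances
\[
v_i(L)=\sup_{\Q_i\in\B_i}\E_{\Q_i}\|L(z_i-\mu_i)\|^2 .
\]
The next two lemmas concern one source, whose index we omit. Assertions (ii) and (iii) of the first lemma are essentially contained in \cite[Proposition~A.4]{NSKM}. The appendix gives a short proof.

\begin{lemma}[A single Wasserstein ball]\label{lem:ball}
Let $L\ne0$. For $\gamma>\|L\|^2$ define
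\[
T_\gamma=\gamma(\gamma I-L^\top L)^{-1}\succeq I\qquad\text{and}\qquad\varphi(\gamma)=\gamma\rho^2+\gamma\ip{T_\gamma-I}{\Snom}.
\]
\begin{enumerate}
\item[(i)] If $z$ is square integrable with mean $\mu$ and is coupled with $\hat z\sim\Pnom$, then
\[
\E\|L(z-\mu)\|^2+\gamma\|\mu\|^2=\varphi(\gamma)-\gamma\big(\rho^2-\E\|z-\hat z\|^2\big)-\E\|z-\mu-T_\gamma\hat z\|^2_{\gamma I-L^\top L}.
\]
In particular, the left hand side is at most $\varphi(\gamma)$ throughout the ball.
\item[(ii)] The equation $\ip{(T_\gamma-I)^2}{\Snom}=\rho^2$ has a unique solution $\gamma>\|L\|^2$, which we call the \emph{multiplier} of $L$. For this $\gamma$ we have $v(L)=\varphi(\gamma)\ge\rho^2\|L\|^2$, and $v(L)$ is attained by $\N(0,T_\gamma\Snom T_\gamma)$.
\item[(iii)] The multiplier satisfies $\rho/(\rho+\tau)\le\|L\|^2/\gamma\le\theta$.
\end{enumerate}
\end{lemma}

The following estimate measures what nature gains if squared bias is rewarded $1/p$ times as much as variance.

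\begin{lemma}[Weighted bias]\label{lem:weighted}
For every matrix $L$, every $p\in(0,\theta]$ and every distribution in the ball,
\[
\E\|L(z-\mu)\|^2+\frac1p\|L\mu\|^2\le c(\theta,p)\,v(L).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
We may assume that $L\ne0$. Let $\gamma$ be its multiplier, and set $t=\theta/p\ge1$. Lemma~\ref{lem:ball}(iii) gives $\|L\mu\|^2/p\le t\gamma\|\mu\|^2$. By Lemma~\ref{lem:ball}(i), the left hand side of the claim is thus at most $\varphi(t\gamma)$.

Write $L^\top L=\gamma\sum_jk_ju_ju_j^\top$ for an orthonormal basis $(u_j)$, so that $0\le k_j\le\theta$, and set $s_j=u_j^\top\Snom u_j$. The equation for the multiplier reads $\rho^2=\sum_js_jk_j^2/(1-k_j)^2$. Substituting it into $\varphi$ yields
\[
\varphi(t\gamma)=\gamma\sum_js_j\left[\frac{tk_j^2}{(1-k_j)^2}+\frac{tk_j}{t-k_j}\right]
=\gamma\sum_j\frac{s_jk_j}{(1-k_j)^2}\left[1+\frac{k_j(t-1)^2}{t-k_j}\right].
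\]
The same calculation with $1$ in place of $t$ shows that $v(L)=\gamma\sum_js_jk_j/(1-k_j)^2$. The last bracket is nondecreasing in $k_j$. At $k_j=\theta$ it equals $1+\frac{p}{1-p}(\theta/p-1)^2=c(\theta,p)$. Hence $\varphi(t\gamma)\le c(\theta,p)v(L)$.
\end{proof}

\begin{proposition}[Risk versus variance]\label{prop:key}
For all conformable $L_1,\dots,L_\ell$ and all $\Q\in\B$,
\[
\E_\Q\Big\|\sum_iL_iz_i\Big\|^2\le\kappa\sum_iv_i(L_i).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
In both cases of Definition~\ref{def:kappa} we have $\sum_ip_i\le1$, $p_i\le\theta_i$ and $c(\theta_i,p_i)=\kappa$. The Cauchy--Schwarz inequality gives $\|\sum_iL_i\mu_i\|^2\le\sum_i\|L_i\mu_i\|^2/p_i$. Insert this bound into \eqref{eq:split} and apply Lemma~\ref{lem:weighted} to each source.
\end{proof}

\section{The Dual Problem and Its Bayesian Estimator}\label{sec:dual}

In the dual problem the statistician knows the means and can subtract them, so only the variances matter. The next proposition adapts the analysis of \cite[Section~3]{NSKM} to $\ell$ sources.

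\begin{proposition}[Least favorable prior]\label{prop:dual}
We have
\begin{equation}\label{eq:dual}
\Dv=\min_{A\in\R^{n\times m}}\ \sum_iv_i(L_i(A))>0,
\end{equation}
and the minimizer $A^\circ$ is unique. There is a nondegenerate zero-mean normal distribution $\Q^\circ\in\B$ under which $\psi^\circ(y)=A^\circ y$ is the conditional mean of $x$ given $y$, and $\risk(\psi^\circ,\Q^\circ)=\Dv$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
By \cite[Proposition~7]{GS}, we have $\N(0,\Sigma_i)\in\B_i$ if and only if
\[
\Tr\big[\Sigma_i+\Snom_i-2(\Snom_i^{1/2}\Sigma_i\Snom_i^{1/2})^{1/2}\big]\le\rho_i^2.
\]
The matrices $\Sigma_i\succeq0$ with this property form a convex compact set \cite[Lemma~A.6]{NSKM}. Let $\mathcal S_i$ be its intersection with $\{\Sigma_i\succeq\sigma_i^2I\}$. Since $T_\gamma\Snom_iT_\gamma\succeq\sigma_i^2T_\gamma^2\succeq\sigma_i^2I$, Lemma~\ref{lem:ball}(ii) shows that $v_i(L)=\max_{\Sigma_i\in\mathcal S_i}\ip{L^\top L}{\Sigma_i}$.

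The function $f(A,\Sigma)=\sum_i\ip{L_i(A)^\top L_i(A)}{\Sigma_i}$ is the risk of $Ay$ under $\prod_i\N(0,\Sigma_i)$. It is linear in $\Sigma$. It is also strongly convex in $A$, uniformly over $\Sigma\in\prod_i\mathcal S_i$, because the covariance matrix of $y$ dominates $\min_i\sigma_i^2I$. Thus $\max_\Sigma f(\cdot,\Sigma)$ has a unique minimizer $A^\circ$, and the upper semicontinuous function $\min_Af(A,\cdot)$ has a maximizer $\Sigma^\circ$. By Sion's minimax theorem \cite{Sion}, the pair $(A^\circ,\Sigma^\circ)$ is a saddle point of $f$.

Let $\Q^\circ=\prod_i\N(0,\Sigma_i^\circ)$. The conditional mean of $x$ under $\Q^\circ$ is linear in $y$, so it equals $A^\circ y$. Therefore $\Dv\ge f(A^\circ,\Sigma^\circ)$, which is positive because $(x,y)$ is nondegenerate. Conversely, for any $\Q\in\B$, the estimator $A^\circ y+\sum_iL_i(A^\circ)\mu_i$ has risk at most $\sum_iv_i(L_i(A^\circ))=f(A^\circ,\Sigma^\circ)$.
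\end{proof}

\begin{remark}[Known means]\label{rem:known}
By \eqref{eq:split} and \eqref{eq:dual}, we have $\risk(\psi^\circ,\Q)\le\Dv$ for every zero-mean $\Q\in\B$. Thus $(\psi^\circ,\Q^\circ)$ is an equilibrium for all radii if nature must keep the nominal means. The same inequality shows that $\psi^\circ$ is a Bayesian estimator for every zero-mean least favorable prior. In the two-source model, it is therefore the estimator constructed in \cite[Corollary~4.3]{NSKM}.
\end{remark}

\section{The Worst-Case Duality Gap}\label{sec:gap}

We can now state the main result.

\begin{theorem}[Sharp sandwich theorem]\label{thm:gap}
Every model as in Definition~\ref{def:ambiguity} satisfies
\[
\Dv\le\Pv\le\wrisk(\psi^\circ)\le\kappa\,\Dv .
\]
Conversely, fix $\ell\ge2$ and positive numbers $\rho_i,\sigma_i$ for $i=1,\dots,\ell$. The supremum of $\Pv/\Dv$ over all models with radii $\rho_i$ and $\lambda_{\min}(\Snom_i)=\sigma_i^2$ equals $\kappa$. It is approached already for $n=\ell$ and $m=1$.
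\end{theorem}

For the lower bound we must prevent the statistician from adapting to shifts of the means. We do so by adding a diffuse signal coordinate that dominates the loss. Her error is then essentially a fixed linear combination of the other coordinates, and we choose its coefficients to make Proposition~\ref{prop:key} tight.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The chain of inequalities follows from weak duality, Proposition~\ref{prop:key} and \eqref{eq:dual}. For the converse we may assume that $\sum_i\theta_i>1$.

\emph{Construction.} With $p_i$ as in Definition~\ref{def:kappa}, set
\[
s_i=\frac{\sigma_i}{1-p_i},\qquad a_i=\sqrt{\rho_i^2-(s_i-\sigma_i)^2},\qquad b=\frac{a_\ell}{p_\ell},\qquad h_i=\frac{b\,p_i}{a_i}.
\]
Here $a_i>0$, because $p_i<\theta_i$ implies $s_i-\sigma_i=\sigma_ip_i/(1-p_i)<\rho_i$. Note that $h_\ell=1$ and $\sum_ih_ia_i=b$. For a small $\eps>0$, consider the signal $x=(\eta,\xi_1,\dots,\xi_{\ell-1})$, the noise $w=\xi_\ell$ and the measurement
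\[
y=\eps\eta+\nu,\qquad\text{where}\quad\nu=\sum_{i=1}^\ell h_i\xi_i .
\]
The sources are $z_1=(\eta,\xi_1)$ and $z_i=\xi_i$ for $i\ge2$. Nominally, all coordinates are independent, with $\xi_i\sim\N(0,\sigma_i^2)$ and $\eta\sim\N(0,\eps^{-4})$. If $\eps^{-2}\ge\sigma_1$, then the smallest eigenvalues are as prescribed. Put $V=\sum_ih_i^2(\sigma_i+\rho_i)^2$.

\emph{Upper bound on $\Dv$.} The estimator $(y/\eps,0,\dots,0)$ has error $(-\nu/\eps,\xi_1,\dots,\xi_{\ell-1})$. Under any $\Q\in\B$, the $\xi_i$ are independent with standard deviations at most $\sigma_i+\rho_i$. Removing the bias shows that
\begin{equation}\label{eq:Dupper}
\eps^2\Dv\le V+O(\eps^2).
\end{equation}

\emph{Lower bound on $\Pv$.} Under $\Q^\pm$, let all coordinates be independent, with $\eta$ nominal and $\xi_i\sim\N(\pm a_i,s_i^2)$. Both distributions belong to $\B$ by the choice of $a_i$. The following expectations refer to their equal mixture. Since $\eta=(y-\nu)/\eps$, the Bayes risk for the first coordinate of $x$ gives
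\begin{equation}\label{eq:Plower}
\eps^2\Pv\ge\E[\nu^2]-\E\big[\E[\nu\mid y]^2\big].
\end{equation}
Set $s^2=\sum_ih_i^2s_i^2$ and $\omega=s^2+\eps^{-2}$. Under $\Q^\pm$ we have $\nu\sim\N(\pm b,s^2)$, and $y-\nu\sim\N(0,\eps^{-2})$ is independent of $\nu$. Bayes' rule yields
\[
\E[\nu\mid y]=\frac{s^2}{\omega}\,y+\Big(1-\frac{s^2}{\omega}\Big)\,b\tanh\Big(\frac{by}{\omega}\Big).
\]
This is at most $(s^2+b^2)|y|/\omega$ in absolute value. As $\E[y^2]=\omega+b^2$, the last term in \eqref{eq:Plower} is $O(\eps^2)$. Moreover, $b^2=\sum_ip_ib^2=\sum_ih_i^2a_i^2/p_i$, and therefore
\[
\E[\nu^2]=\sum_ih_i^2\Big(s_i^2+\frac{a_i^2}{p_i}\Big)=\sum_ih_i^2\Big(\frac{\rho_i^2}{p_i}+\frac{\sigma_i^2}{1-p_i}\Big)=\sum_ih_i^2(\sigma_i+\rho_i)^2c(\theta_i,p_i)=\kappa V.
\]
Thus $\eps^2\Pv\ge\kappa V-O(\eps^2)$. Together with \eqref{eq:Dupper} and $\Pv\le\kappa\Dv$, this proves that $\Pv/\Dv\to\kappa$ as $\eps\downarrow0$.
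\end{proof}

For $\ell=2$ the construction is an instance of the model in \cite{NSKM}, so \eqref{eq:kappa2} is the best possible constant for that model.

\begin{remark}[Attainment]
In Example~\ref{ex:sensors} we have $p_i=1/(m+1)$ and $\kappa(\sigma+\rho)^2/(m+1)=\rho^2+\sigma^2/m$. Theorem~\ref{thm:gap} thus turns \eqref{eq:exD} and \eqref{eq:exP} into equalities, and $\Pv=\wrisk(\psi^\circ)=\kappa\Dv$. As the number of sensors grows, the dual value tends to zero, whereas the minimax risk tends to $\rho^2$.
\end{remark}

\section{Existence of Nash Equilibria}\label{sec:nash}

A particular model may have an equilibrium even though $\kappa>1$. To decide whether it does, write $L_i=L_i(A^\circ)$ and $\mathcal I=\{i:L_i\ne0\}$. Let $\gamma_i$ be the multiplier of $L_i$ for $i\in\mathcal I$, and define
\[
S=\sum_{i\in\mathcal I}\frac{L_iL_i^\top}{\gamma_i}.
\]
Once the dual problem is solved, forming $S$ requires only one monotone scalar equation per source.

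\begin{theorem}[Spectral test]\label{thm:test}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The game has a Nash equilibrium in $\F\times\B$.
\item[(ii)] $\Pv=\Dv$.
\item[(iii)] $\lambda_{\max}(S)\le1$.
\end{enumerate}
If they hold, then $(\psi^\circ,\Q^\circ)$ is a Nash equilibrium.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Assume (iii). The block matrix with blocks $L_i/\sqrt{\gamma_i}$, $i\in\mathcal I$, placed side by side then has norm at most one. Hence $\|\sum_iL_i\mu_i\|^2\le\sum_{i\in\mathcal I}\gamma_i\|\mu_i\|^2$. By \eqref{eq:split} and Lemma~\ref{lem:ball}, every $\Q\in\B$ satisfies $\risk(\psi^\circ,\Q)\le\sum_iv_i(L_i)=\Dv$. Together with Proposition~\ref{prop:dual}, this shows that $(\psi^\circ,\Q^\circ)$ is an equilibrium. So (iii) implies (i), and (i) clearly implies (ii).

Now assume (ii), and choose $\psi_k\in\F$ with $\wrisk(\psi_k)\to\Dv$. As $\psi^\circ$ is the conditional mean under $\Q^\circ$,
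\[
\wrisk(\psi_k)\ge\risk(\psi_k,\Q^\circ)=\Dv+\E_{\Q^\circ}\|\psi_k(y)-\psi^\circ(y)\|^2 .
\]
The density of $y$ under $\Q^\circ$ is positive everywhere, so a subsequence of $(\psi_k)$ converges to $\psi^\circ$ Lebesgue-almost everywhere. Fatou's lemma then gives
\begin{equation}\label{eq:fatou}
\risk(\psi^\circ,\Q)\le\Dv\qquad\text{for every nondegenerate normal }\Q\in\B.
\end{equation}

Let $u$ be a unit eigenvector of $S$ for $\lambda=\lambda_{\max}(S)$. For $i\in\mathcal I$ and small $\eps>0$, set
\[
\mu_i=\frac{\eps L_i^\top u}{\gamma_i},\qquad\alpha_i=\sqrt{1-\frac{\|\mu_i\|^2}{\rho_i^2}},\qquad z_i=\mu_i+\hat z_i+\alpha_i(T_i-I)\hat z_i,
\]
where $T_i=\gamma_i(\gamma_iI-L_i^\top L_i)^{-1}$ and the $\hat z_i\sim\Pnom_i$ are independent. For $i\notin\mathcal I$, set $z_i=\hat z_i$. By the definition of the multiplier, $\E\|z_i-\hat z_i\|^2=\|\mu_i\|^2+\alpha_i^2\rho_i^2=\rho_i^2$ for $i\in\mathcal I$. The resulting distribution $\Q_\eps$ thus belongs to $\B$. It is normal, and it is nondegenerate because $T_i\succeq I$.

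We have $z_i-\mu_i-T_i\hat z_i=(\alpha_i-1)(T_i-I)\hat z_i$ and $\alpha_i-1=O(\eps^2)$. Lemma~\ref{lem:ball}(i) therefore yields
\[
\E\|L_i(z_i-\mu_i)\|^2=v_i(L_i)-\gamma_i\|\mu_i\|^2-O(\eps^4)\qquad\forall i\in\mathcal I.
\]
Furthermore, $\sum_{i\in\mathcal I}\gamma_i\|\mu_i\|^2=\eps^2\lambda$ and $\sum_iL_i\mu_i=\eps\lambda u$. By \eqref{eq:split},
\[
\risk(\psi^\circ,\Q_\eps)=\Dv+\eps^2\lambda(\lambda-1)-O(\eps^4).
\]
This is compatible with \eqref{eq:fatou} for all small $\eps$ only if $\lambda\le1$, which proves (iii).
\end{proof}

For two sources with $H\ne0$, put $K=I-A^\circ H$. Condition (iii) then says that
\[
\|K\mu_x-A^\circ\mu_w\|^2-\gamma_x\|\mu_x\|^2-\gamma_w\|\mu_w\|^2
\]
is jointly concave in $(\mu_x,\mu_w)$. This is the property assumed in the proof of \cite[Theorem~2.7]{NSKM}, evaluated at the dual solution. Theorem~\ref{thm:test} shows that no other argument can produce an equilibrium when it fails.

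The lower bound in Theorem~\ref{thm:gap} used a specially chosen covariance matrix. Under a condition on the dimensions, the threshold is sharp for \emph{every} choice of nominal covariance matrices.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
If $\sum_i\theta_i\le1$, then a Nash equilibrium exists for every $H$. Conversely, assume that $z_1=x$ and $m\ge n+\ell-2$, and fix any nominal covariance matrices and radii with $\sum_i\theta_i>1$. Then $\Pv>\Dv$ for some $H$. In particular, a two-source model with $m\ge n$ has an equilibrium for every $H$ if and only if
\[
\rho_x\rho_w\le\sqrt{\lambda_{\min}(\Snom_x)\,\lambda_{\min}(\Snom_w)}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The first claim follows from Theorems~\ref{thm:gap} and~\ref{thm:test}.

For the converse, consider first the scalar model $y_i=x+w_i$, $i=2,\dots,\ell$, whose sources have the given parameters $\sigma_i$ and $\rho_i$. Denote its values by $\Pv_0$ and $\Dv_0$. The conditional mean under $\Q^\circ$ is a convex combination of $0,y_2,\dots,y_\ell$ with positive weights, so every $L_i$ is nonzero. As $\tau_i=\sigma_i$, Lemma~\ref{lem:ball}(iii) gives $S=\sum_i\theta_i>1$. Thus $\Pv_0>\Dv_0$ by Theorem~\ref{thm:test}.

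In the general case, rotate each source so that $\Snom_i$ is diagonal with first entry $\sigma_i^2$. For $t>0$, define $H$ as follows. The first measurement in each of the $\ell-1$ noise blocks observes $x_1$ with gain one. Among the other $m-\ell+1\ge n-1$ measurements, $n-1$ observe $tx_2,\dots,tx_n$, respectively. All remaining rows of $H$ vanish.

Estimate $x_1$ as in the scalar model, estimate each other $x_j$ by its measurement divided by $t$, and remove the bias. This shows that $\Dv\le\Dv_0+O(t^{-2})$. On the other hand, nature may perturb only the first coordinate of each source, keeping all other coordinates nominal and independent of the first ones. The additional measurements then have a fixed normal distribution and are independent of the scalar model. Averaging the first component of any $\psi\in\F$ over them gives an admissible estimator for the scalar model, whose risk is no larger by Jensen's inequality. Hence $\Pv\ge\Pv_0$, and $\Pv>\Dv$ for large $t$.

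Finally, $\theta_x+\theta_w\le1$ is equivalent to $\rho_x\rho_w\le\sigma_x\sigma_w$.
\end{proof}

\begin{example}[Isotropic denoising]
Consider two sources with $H=I_d$, $\Snom_x=\sigma_x^2I_d$ and $\Snom_w=\sigma_w^2I_d$. By uniqueness, $A^\circ$ commutes with all orthogonal matrices, so $A^\circ=aI_d$. We have $a\notin\{0,1\}$ because $\Q^\circ$ is nondegenerate. The multiplier equations give $\|L_i\|^2/\gamma_i=\rho_i/(\rho_i+\sqrt d\,\sigma_i)$. Thus an equilibrium exists if and only if $\rho_x\rho_w\le d\,\sigma_x\sigma_w$.
\end{example}

Individual models can therefore tolerate radii well beyond the universal threshold. However, no two-source model with an informative measurement tolerates all radii.

\begin{corollary}[Failure for every observation matrix]\label{cor:all}
A two-source model with $H\ne0$ has $\Pv>\Dv$ whenever
\[
\rho_w\ge(\rho_x+\tau_x)\max\{3\|H\|,\ 4\tau_w/\rho_x\}.
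\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The matrix $A^\circ=\Sigma_x^\circ H^\top(H\Sigma_x^\circ H^\top+\Sigma_w^\circ)^{-1}$ is nonzero. Lemma~\ref{lem:ball}(ii) and the choice $A=0$ in \eqref{eq:dual} give $\rho_w^2\|A^\circ\|^2\le\Dv\le(\rho_x+\tau_x)^2$. Thus $\|A^\circ H\|\le1/3$, and all singular values of $K=I-A^\circ H$ lie in $[2/3,4/3]$. By Lemma~\ref{lem:ball}(iii),
\[
\frac{KK^\top}{\gamma_x}\succeq\frac{\|K\|^2}{4\gamma_x}I\succeq\frac{\rho_x}{4(\rho_x+\tau_x)}I\succeq\frac{\tau_w}{\rho_w}I
\qquad\text{and}\qquad
\frac{\|A^\circ\|^2}{\gamma_w}\ge\frac{\rho_w}{\rho_w+\tau_w}.
\]
Therefore $\lambda_{\max}(S)\ge\tau_w/\rho_w+\rho_w/(\rho_w+\tau_w)>1$, and Theorem~\ref{thm:test} applies.
\end{proof}

\section{Suboptimality of the Dual Estimator}\label{sec:price}

In Example~\ref{ex:sensors}, the estimator $\psi^\circ$ remains minimax, and only its risk certificate $\Dv$ is too small. One might hope that this is always so. The next theorem shows that $\psi^\circ$ can be less robust than the nominal Bayesian estimator $\widehat\psi$, that is, the conditional mean of $x$ under $\prod_i\Pnom_i$.

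\begin{theorem}[Sharp suboptimality factor]\label{thm:wiener}
Every model with $\ell$ sources satisfies $\wrisk(\psi^\circ)<\ell\,\Pv$. For every $\ell\ge2$ and $\delta\in(0,1)$, there is a model with $z_1=x$, $n=\ell$ and $m=2(\ell-1)$ in which
\[
\wrisk(\psi^\circ)\ge(\ell-\delta)\,\wrisk(\widehat\psi)\ge(\ell-\delta)\,\Pv .
\]
\end{theorem}

In the construction, each sensor has an essential channel and a nearly useless one. Both share one Wasserstein budget, so using the second channel adds almost nothing to the worst-case variance. The dual problem therefore uses all the weak channels, and their biases add up.

\begin{proof}[Proof of Theorem~\ref{thm:wiener}]
The first claim follows from Theorem~\ref{thm:gap} and $\kappa<\ell$. For the second, let the sources be $x\in\R^\ell$ and $w_i=(w_{i1},w_{i2})$, $i=2,\dots,\ell$, and let
\[
y_{i1}=\eps x_1+w_{i1},\qquad y_{i2}=x_i+w_{i2}.
\]
All radii equal one. The nominal covariance matrices are $\operatorname{diag}(\eps^4,\eps^{-4},\dots,\eps^{-4})$ for $x$ and $\eps^4I_2$ for each $w_i$. Below, $\eps\downarrow0$, and implied constants depend only on $\ell$.

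\emph{The nominal estimator.} Its components are
\[
\widehat\psi_1(y)=\frac{\eps\sum_iy_{i1}}{1+(\ell-1)\eps^2}\qquad\text{and}\qquad\widehat\psi_i(y)=\frac{y_{i2}}{1+\eps^8}\quad(i\ge2).
\]
On $\B$, the root mean squares of $x_1$ and of all $w_{ij}$ are at most $1+\eps^2$, and those of $x_2,\dots,x_\ell$ are at most $1+\eps^{-2}$. Each of the $\ell$ components of $x-\widehat\psi(y)$ thus has root mean square at most $1+O(\eps)$. Hence
\begin{equation}\label{eq:nominal}
\wrisk(\widehat\psi)\le\ell+O(\eps).
\end{equation}

\emph{The dual estimator.} Evaluating \eqref{eq:dual} at the estimator $(\sum_iy_{i1},y_{22},\dots,y_{\ell2})$ gives
\begin{equation}\label{eq:trial}
\Dv\le\big(1-(\ell-1)\eps\big)^2(1+\eps^2)^2+(\ell-1)(1+\sqrt2\,\eps^2)^2=\ell-2(\ell-1)\eps+O(\eps^2).
\end{equation}
Let $a$ be the sum of the coefficients of $y_{21},\dots,y_{\ell1}$ in $\psi_1^\circ$, and let $b_i$ be the coefficient of $y_{i2}$ in $\psi^\circ_i$. The matrix $K=I-A^\circ H$ has diagonal entries $K_{11}=1-\eps a$ and $K_{ii}=1-b_i$ for $i\ge2$. Since $\Dv\ge\ip{K^\top K}{\Snom_1}\ge\eps^{-4}(1-b_i)^2$, we have $b_i=1+O(\eps^2)$. Lemma~\ref{lem:ball}(ii) then yields
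\[
\Dv\ge\sum_i\|L_i(A^\circ)\|^2\ge(1-\eps a)^2+\sum_{i\ge2}b_i^2\ge\ell-2\eps a-O(\eps^2).
\]
A comparison with \eqref{eq:trial} shows that $a\ge\ell-1-O(\eps)$.

Now shift the nominal distribution by $+1$ in the coordinate $x_1$ and by $-1$ in each coordinate $w_{i1}$. The shifted distribution belongs to $\B$. Under it, $x_1-\psi_1^\circ(y)$ has mean $1+(1-\eps)a\ge\ell-O(\eps)$. Therefore $\wrisk(\psi^\circ)\ge\ell^2-O(\eps)$, and the claim follows from \eqref{eq:nominal}.
\end{proof}

\section{Uncertain Means in Linear-Quadratic Control}\label{sec:control}

Lemma~\ref{lem:weighted} does not use the structure of \eqref{eq:model}, so it applies to other games with quadratic costs. Consider the system
\[
x_{t+1}=A_tx_t+B_tu_t+v_t,\qquad y_t=C_tx_t+w_t,\qquad t=0,\dots,N-1,
\]
where $u_t$ is a function of $y_0,\dots,y_t$. The cost is the expectation of $\sum_{t\le N}\|x_t\|_{Q_t}^2+\sum_{t<N}\|u_t\|^2_{R_t}$, with $Q_t\succeq0$ and $R_t\succ0$. The initial state and all noise terms are independent. All $v_t$ share one law, and all $w_t$ share one law. Nature chooses the three laws from type-2 Wasserstein balls of positive radii around nondegenerate zero-mean normal distributions. Let $\theta_0$, $\theta_v$ and $\theta_w$ be the relative radii.

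Sch\"obi et al.\ \cite[Theorem~1]{SLDDT} prove that, if the three laws must have zero mean, then this game has a Nash equilibrium consisting of a linear policy and normal laws. The counterexamples in \cite{SLDDT,FB} show that such results can fail when the means are free. They do not fail below our threshold.

\begin{corollary}[Control with uncertain means]\label{cor:control}
If $\theta_0+N\theta_v+N\theta_w\le1$, then this equilibrium remains a Nash equilibrium when the zero-mean requirement is dropped. In particular, a linear policy remains minimax.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
The controller's best response is unchanged, so it suffices to check that nature cannot gain. Under the linear equilibrium policy, the cost has the form $\E\|\sum_jL_jz_j\|^2$, where $z_j$ runs through the $2N+1$ independent random vectors. Let $\theta_j$ be the relative radius for the law of $z_j$, so that $\sum_j\theta_j\le1$. By independence and the Cauchy--Schwarz inequality, the cost is at most
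\[
\sum_j\Big(\E\|L_j(z_j-\mu_j)\|^2+\frac1{\theta_j}\|L_j\mu_j\|^2\Big).
\]
For each of the three laws, stack the corresponding matrices $L_j$ vertically, and apply Lemma~\ref{lem:weighted} with $p=\theta$. As $c(\theta,\theta)=1$, the cost is at most the sum of the three worst-case variances. By Lemma~\ref{lem:ball}(ii), this sum is the cost of the policy under some admissible zero-mean laws. It is therefore at most the equilibrium value.
\end{proof}

\appendix
\section{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $M=\gamma I-L^\top L\succ0$, so that $MT_\gamma=\gamma I$. Completing the square gives
\[
\|L\zeta\|^2-\gamma\|\zeta-\hat z\|^2=\gamma\,\hat z^\top(T_\gamma-I)\hat z-\|\zeta-T_\gamma\hat z\|_M^2
\]
for all vectors $\zeta$ and $\hat z$. Set $\zeta=z-\mu$ and take expectations. Since $\E\|z-\mu-\hat z\|^2=\E\|z-\hat z\|^2-\|\mu\|^2$, assertion (i) follows.

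Next, write $L^\top L=\sum_j\lambda_ju_ju_j^\top$ for an orthonormal basis $(u_j)$ with $\lambda_1=\|L\|^2>0$. Then
\[
\ip{(T_\gamma-I)^2}{\Snom}=\sum_j\Big(\frac{\lambda_j}{\gamma-\lambda_j}\Big)^2u_j^\top\Snom u_j .
\]
As $\Snom\succ0$, this expression decreases continuously and strictly from $\infty$ to $0$ on $(\lambda_1,\infty)$. The multiplier $\gamma$ thus exists and is unique. Assertion (i) gives $v(L)\le\varphi(\gamma)$. The choice $z=T_\gamma\hat z$ satisfies $\E\|z-\hat z\|^2=\rho^2$ and attains this bound. Moreover, $\varphi(\gamma)\ge\gamma\rho^2\ge\rho^2\|L\|^2$. This proves (ii).

Finally, let $k=\|L\|^2/\gamma$. Keeping only the first term of the above sum, or replacing each fraction with the first one, we obtain
\[
\sigma\,\frac{k}{1-k}\le\rho\le\tau\,\frac{k}{1-k}.
\]
Solving both inequalities for $k$ yields (iii).
\end{proof}

\end{document}
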